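# Space-Time Diffusion with Data-Dependent Links: A Sharp Error Law for Peer-to-Peer Least Squares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the space-time diffusion scheme of Xiao, Boyd and Lall when the communication links may be chosen after looking at the measurements. The network has $n\ge3$ nodes, the noise is Gaussian, and each measurement has information matrix at most $I$. For a node that has taken $d$ measurements and holds the composite information matrix $P$, let $\rho=\sqrt d\,\lambda_{\min}(P)$. We show that under every causal link rule, almost surely, the node's error is at most $(1+o(1))\sqrt{(n-2)\log\rho}/\rho$ as $\rho\to\infty$. A simple rule attains this bound, constant included, on a suitable uneven measurement schedule. For identical scalar sensors the law of the iterated logarithm can therefore fail, and the exact worst-case envelope is $\sqrt{(n-2)\log d/(2d)}$. No fixed lower bound on $\rho$ ensures consistency: in a three-node example, an estimate converges to a wrong value although its information grows like the square root of time.

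**Keywords:** distributed estimation, least squares, state-dependent networks, strong consistency.

## 1. INTRODUCTION

A sensor often decides when to transmit, and to whom, from what it has just observed. The links then depend on the noise. No message is altered and no measurement is lost, but the network may route positive errors to one node and negative errors to another. In this paper we determine how large this effect can be for space-time diffusion [10], a scheme that weights each node by the number of measurements it has taken.

### 1.1 Estimation with data-dependent links

A network of $n\ge3$ nodes estimates $\theta\in\mathbf R^m$. In each slot $t=0,1,\ldots$, some nodes take a measurement
$$y_i(t)=A_i(t)\theta+v_i(t),$$
and the nodes then communicate over an undirected graph $\mathcal G(t)$. We assume the following throughout.

- The set of nodes that measure in slot $t$, and their matrices $A_i(t)$ and $\Sigma_i(t)\succ0$, are determined by the history before that slot. Given this history, the $v_i(t)$ are independent, with distribution $N(0,\Sigma_i(t))$. Every node measures in slot $0$.
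- Each information matrix $H=A_i(t)^T\Sigma_i(t)^{-1}A_i(t)$ satisfies $H\preceq I$. Any other uniform bound reduces to this one by rescaling $\theta$.
- The graph $\mathcal G(t)$ may depend arbitrarily on the history, including the measurements of slot $t$. It then becomes part of the history.

The *scalar model* is the case $m=1$, $A_i(t)=\Sigma_i(t)=1$.

### 1.2 The problem and earlier work

Xiao, Boyd and Lall [10] assume that the graphs are independent of the noise. They prove that the estimates are unbiased and, in the scalar model, converge in mean square at nodes that take a positive share of all measurements. They liken this to a distributed law of large numbers. We ask what remains of that law when the links can see the data, and what its exact rate is.

For a single estimator with adaptively chosen regressors, Lai and Wei [4] proved consistency when the information matrix $J$ satisfies $\lambda_{\min}(J)\to\infty$ and $\log\lambda_{\max}(J)=o(\lambda_{\min}(J))$. Xie, Zhang and Guo [11] extended this logarithmic condition to diffusion least squares on a fixed connected graph with fixed symmetric weights. Random links independent of the data are treated in [3], and a particular event-triggered estimator in [1]. For a single estimator with well-conditioned information, the fluctuations are of iterated-logarithm order [9]. Lattimore [5] showed, in continuous time, that adaptive regressors can in general cost a full logarithm.

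These results do not cover data-dependent links with the weights of [10], which have no positive lower bound. The answer turns out to be different. The information at a node must outgrow the *square root* of its measurement count for consistency to be guaranteed. A full logarithm also appears in the scalar model, where there are no regressors to choose. To our knowledge, the upper bound and both constructions below are new.

The proofs borrow several known ideas: convex potentials for averaging dynamics (e.g., [8]), line-crossing inequalities and geometric grids [2], and nets adapted to the conditioning of the information matrix [9]. The lower bound is modeled on Maxwell's demon and Szilard's engine [7].

### 1.3 Outline

We recall the scheme in §2 and state the error law in §3. In §4 we construct a link rule that attains it. In §5 we give an example of convergence to a wrong value. The upper bound is proved in the appendix.

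## 2. REVIEW OF SPACE-TIME DIFFUSION

Node $i$ stores its *time degree* $d_i$, the number of measurements it has taken, together with $P_i\in\mathbf R^{m\times m}$ and $q_i\in\mathbf R^m$. An argument $t$ denotes the value at the end of slot $t$. Each slot has two steps.

- **Temporal update.** A node that measures increases $d_i$ by one and sets
$$P_i\leftarrow(1-1/d_i)P_i+H/d_i,\qquad q_i\leftarrow(1-1/d_i)q_i+A_i^T\Sigma_i^{-1}y_i/d_i .$$
- **Spatial update.** Let $d_i^{\rm ST}$ be the sum of the time degrees of $i$ and its neighbors. Put $W_{ij}=d_j/\max\{d_i^{\rm ST},d_j^{\rm ST}\}$ on edges, $W_{ij}=0$ for other $j\ne i$, and $W_{ii}=1-\sum_{j\neq i}W_{ij}$. Then
$$P_i\leftarrow\sum_jW_{ij}P_j,\qquad q_i\leftarrow\sum_jW_{ij}q_j .$$

The estimate is $\hat\theta_i=P_i^{-1}q_i$ whenever $P_i$ is invertible. Note that $0\preceq P_i\preceq I$, and that
$$W_{ij}\ge0,\qquad \sum_jW_{ij}=1,\qquad \sum_id_iW_{ij}=d_j. \tag{1}$$
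If the graph is a single edge, or is complete, the linked nodes all receive the mean of their states weighted by time degree.

Define the *information* $J_i=d_iP_i$ and the *score* $s_i=d_i(q_i-P_i\theta)$, so that
$$\hat\theta_i-\theta=J_i^{-1}s_i .$$
A measurement adds $H$ to $J_i$, and adds $\xi=A_i^T\Sigma_i^{-1}v_i\sim N(0,H)$ to $s_i$.

A *flow* is a vector $Z\in\mathbf R^n$ that starts at zero and evolves in the same way. Each measurement at node $j$ adds an *input* to $Z_j$, and each spatial update replaces $Z_i/d_i$ by $\sum_jW_{ij}Z_j/d_j$. For fixed graphs and measurement times, a flow is a linear function of its inputs, with coefficients in $[0,1]$. By (1), spatial updates preserve $\sum_jZ_j$ and do not increase $\|Z\|_1$.

In particular, $s_i=\sum a\,\xi$ and $J_i=\sum a\,H$, summed over measurements with the same coefficients $a\in[0,1]$. If the graphs, measurement times and matrices are deterministic, then $\hat\theta_i$ is unbiased and
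$$\operatorname{cov}\hat\theta_i=J_i^{-1}\Big(\sum a^2H\Big)J_i^{-1}\preceq J_i^{-1}. \tag{2}$$
In the scalar model, its mean-square error is then at most $1/d_i$.

## 3. THE ERROR UNDER DATA-DEPENDENT LINKS

The error is governed by
$$\rho_i(t)=\sqrt{d_i(t)}\;\lambda_{\min}(P_i(t))=\frac{\lambda_{\min}(J_i(t))}{\sqrt{d_i(t)}},$$
which node $i$ can compute from its own state.

**THEOREM 1.** *Under the assumptions of §1.1, the following holds almost surely. For every $\delta>0$ there is a finite, random $\rho_0$ such that, for all $i$ and $t$ with $\rho_i(t)\ge\rho_0$,*
$$\|\hat\theta_i(t)-\theta\|\le\big(\sqrt{n-2}+\delta\big)\frac{\sqrt{\log\rho_i(t)}}{\rho_i(t)}. \tag{3}$$
*In particular, $\hat\theta_i(t)\to\theta$ almost surely on the event $\{\rho_i(t)\to\infty\}$.*

No connectivity is assumed, and the constant does not depend on $m$. The proof uses only (1), so it covers any causally chosen weights with those properties.

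Since $\rho_i\le\sqrt{d_i}$, the next theorem shows that (3) is sharp both at the fastest possible growth of $\rho_i$ and at every slower order of growth.

**THEOREM 2.** *Let $n\ge3$ and $m=1$. In each case below there are a deterministic measurement schedule, a link rule, and deterministic times $t_1<t_2<\cdots$ such that every node measures infinitely often, the complete graph occurs infinitely often, $\rho_1(t_\nu)\to\infty$, and*
$$\frac{\rho_1(t_\nu)}{\sqrt{\log\rho_1(t_\nu)}}\big(\hat\theta_1(t_\nu)-\theta\big)\to\sqrt{n-2}\quad\text{in probability}.$$

*(a) The model is the scalar model, and the link rule only compares current estimates.*

*(b) Any function $f$ with $f(d)\to\infty$ and $f(d)=o(\sqrt d)$ is given, and $\rho_1(t_\nu)\sim f(d_1(t_\nu))$. Here $A_i(t)\in\{0,1\}$, $\Sigma_i(t)=1$, and the link rule may use $\theta$.*

In the scalar model $\rho_i=\sqrt{d_i}$. Convergence in probability gives almost sure convergence along a subsequence, so we obtain the following.

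**COROLLARY 3.** *In the scalar model, almost surely on $\{d_i(t)\to\infty\}$,*
$$\limsup_{t\to\infty}\frac{d_i(t)\,(\hat\theta_i(t)-\theta)^2}{\log d_i(t)}\le\frac{n-2}{2}.$$
*For the system of Theorem 2(a), equality holds almost surely at node 1.*

An isolated node has $\log\log d_i$ in place of $\log d_i$, and attains that envelope only at rare, unpredictable times. In Theorem 2 the larger error occurs at prescribed times, with a prescribed sign, and with probability tending to one.

## 4. A LINK RULE THAT ATTAINS THE BOUND

Here we prove Theorem 2. Write $z_j=s_j/d_j$. In the scalar model $z_j=\hat\theta_j-\theta$, so comparing the $z_j$ does not require knowing $\theta$.

The idea is that the $k$th measurement of a node adds about $1/k$ to the energy $V=\sum_jd_jz_j^2$. Averaging dissipates energy, but very little if the averaged states are close. Nodes 1 and 2 serve as reservoirs, and the other $n-2$ nodes pump almost all of their energy into node 1.

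### 4.1 One epoch

An epoch has an integer parameter $D$ and a parameter $\rho\le\sqrt D$. All asymptotics are as $\rho\to\infty$. Set
$$\ell=\log\rho,\qquad k_0=\lceil\ell\sqrt D\rceil,\qquad k_1=\lfloor\rho\sqrt D/\ell\rfloor,\qquad M=\lceil\ell D\rceil .$$
For large $\rho$ we have $k_0<k_1\le D/\ell$. Suppose that all earlier measurement times and matrices are deterministic, and that all time degrees are below $k_0$.

- **Preparation.** With no links, measure until $d_1=D$, $d_2=M$, and $d_j=k_0$ for $j\ge3$. Then use the complete graph for one slot.
- **Ratchet.** Nodes $3,\ldots,n$ in turn take $k_1-k_0$ measurements each, one per slot, with $A=\Sigma=1$. After node $j$ measures, the graph is the edge $\{j,1\}$ if $z_j>z_1$, the edge $\{j,2\}$ if $z_j<z_2$, and empty otherwise.

**LEMMA 4.** *At the end of the ratchet, $s_1=(1+o_P(1))\sqrt{(n-2)D\ell}$.*

*Proof.* After preparation, every $z_j$ equals $\bar z=\sum_j s_j/\sum_j d_j$. The total score is unaffected by the links and has variance at most $\sum_j d_j$. So the initial energy has mean at most one, and $\sqrt M\bar z=O_P(1)$.

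During the ratchet $z_1$ never decreases and $z_2$ never increases. At the end of each slot $z_2\le z_j\le z_1$, and hence $z_j^2\le V/D$, for every $j$.

Consider a node with state $z$ that takes its $k$th measurement, with noise $v$. Its state moves by $(v-z)/k$, and $V$ changes by
$$\frac{v^2}{k}+2\Big(1-\frac1k\Big)zv-\Big(1-\frac1k\Big)z^2. \tag{4}$$
Suppose it then overshoots a reservoir of degree $R\in\{D,M\}$ by $w$. Necessarily $w\le|v-z|/k$. The link transfers an amount of score
$$g=\frac{kR}{k+R}\,w\le|v-z|,$$
and lowers $V$ by $gw\le g|v-z|/k$. Put $g=0$ when there is no link.

All sums below run over the measurements of the ratchet. Let
$$B=\sum 1/k=(n-2)(\ell-2\log\ell)+O(1).$$
By (4), $\mathbf EV\le1+B=O(\ell)$ throughout. There are at most $nD/\ell$ measurements, so $\mathbf E\sum z^2=O(1)$. The last term in (4) therefore sums to $O_P(1)$. So does the middle term, whose sum is a martingale with variance at most $4\,\mathbf E\sum z^2$. The first term sums to $B+O_P(1)$.

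It remains to bound the dissipation. The total score given to node 1 is
$$F_1=D(z_1-\bar z)=O_P(\sqrt{D\ell}).$$
The total taken from node 2 is $F_2=M(\bar z-z_2)$. Conservation of score gives
$$F_2=F_1+\sum_{j\ge3}(k_1z_j-k_0\bar z)-\sum v=O_P(\sqrt{D\ell}).$$
Distinguishing whether $|v-z|\le\sqrt\ell$, we have
$$g|v-z|\le\sqrt\ell\,g+4v^2\,\mathbf 1\{|v|>\sqrt\ell/2\}+4z^2 .$$
Divide by $k$ and sum. The first term contributes at most $\sqrt\ell\,(F_1+F_2)/k_0=O_P(1)$. The second contributes a quantity whose mean tends to zero, since $B=O(\ell)$ and $v$ is Gaussian. The third contributes $O_P(1)$.

Thus the final energy is $B+O_P(1)$. Node 2 holds $O_P(1)$ of it, because $\sqrt Mz_2=\sqrt M\bar z-F_2/\sqrt M$. Nodes $3,\ldots,n$ hold at most $nk_1V/D=O_P(1)$. Hence $Dz_1^2=B+O_P(1)$. Finally, $\sqrt Dz_1\ge\sqrt D\bar z=O_P(1)$, so $z_1>0$ with probability tending to one. ∎

### 4.2 Proof of Theorem 2

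We run successive epochs, and let $t_\nu$ be the last slot of the $\nu$th. Each $D$ is chosen so large that fewer than $\sqrt D$ measurements precede its epoch.

For (a), take $A=1$ throughout and $\rho=\sqrt D$. Then $\rho_1(t_\nu)=\rho$ and $\hat\theta_1(t_\nu)-\theta=s_1/D$, so Lemma 4 gives the claim.

For (b), choose a large integer $d$ and put
$$\rho=f(d),\qquad N=\lceil\rho\sqrt d\,\rceil,\qquad D=d-N\sim d.$$
Use $A=0$ during preparation. After the ratchet, let node 1 take $N$ more measurements with $A=1$ and no links. Before these, the whole network holds information at most $\sqrt D+nk_1=o(N)$. So at the end of the epoch $d_1=d$, $J_1\sim N$ and $\rho_1\sim f(d)$. The last $N$ measurements change $s_1$ by $O_P(\sqrt N)=o_P(\sqrt{D\ell})$. Dividing the score in Lemma 4 by $J_1$ proves (b). ∎

## 5. CONVERGENCE TO A WRONG VALUE

The schedules in §4 are very uneven. We now give an example with regular sampling, which shows that the condition $\rho_i\to\infty$ cannot be replaced by any fixed lower bound.

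Let $n=3$ and $\theta=(\theta',\theta'')$, and let all noise variances be one. Nodes 1 and 2 measure $\theta''$ in every slot. For a constant $a>0$, node 3 measures $\theta'$ in the slots
$$T_k=k-1+\lfloor(k-1)^2/a\rfloor,\qquad k=1,2,\ldots.$$
In slot $T_k$ it links to node 1 if its reading is positive, and to node 2 otherwise. There are no other links. Let $p\in(0,1)$ be the probability of a positive reading, let $b=ap(1-p)$, and let $\varphi$ be the standard normal density.

**THEOREM 5.** *In this system, almost surely,*
$$\rho_1(t)\to\sqrt a\,\frac{p+b}{1+2b},\qquad \hat\theta'_1(t)\to\theta'+\frac{\varphi(\theta')}{p+b},$$
*where $\hat\theta_1'$ is the first coordinate of node 1's estimate.*

The ratio $(p+b)/(1+2b)$ lies between $p$ and $1/2$. So for fixed $\theta$, the limit of $\rho_1$ can be made arbitrarily large, while the limiting error stays positive. For $\theta'=0$ and $a=1$, that error is about $0.53$.

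Both edges occur infinitely often, so the graphs are jointly connected in the sense of [10]. Moreover $\lambda_{\min}(J_1)$ has order $\sqrt t$ and $\lambda_{\max}(J_1)$ has order $t$, so the Lai–Wei condition holds with a wide margin. If the same graph sequence were applied to fresh, independent noise, (2) would give convergence to $\theta$ in probability.

*Proof.* Each $J_i$ is diagonal, with trace $d_i$. Let $Q_i$ denote either $(J_i)_{11}$ or the first entry of $s_i$. It changes only in the slots $T_k$. Its input $\omega_k$ equals $1$ in the first case, and the noise of the $k$th reading in the second. Let $\Omega_k=\omega_1+\cdots+\omega_k$, and let $\sigma_k\in\{1,2\}$ be the node chosen in slot $T_k$. The pairs $(\omega_k,\sigma_k)$ are i.i.d.

After slot $T_k$, node 3 holds the fraction $\pi_k=k/(k+T_k+1)$ of $Q_3+Q_{\sigma_k}$, and $k\pi_k\to a$. Let $X_k=Q_1+Q_3\mathbf 1\{\sigma_k=1\}$ at that time. Then $Q_3=\pi_kX_k$ if $\sigma_k=1$, and $Q_3=\pi_k(\Omega_k-X_k)$ otherwise. Consequently
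$$X_{k+1}=(1-\beta_k/k)X_k+f_k,$$
where
$$\beta_k=k\pi_k\mathbf 1\{\sigma_k\ne\sigma_{k+1}\},\qquad f_k=\omega_{k+1}\mathbf 1\{\sigma_{k+1}=1\}+\pi_k\Omega_k\mathbf 1\{\sigma_k=2,\ \sigma_{k+1}=1\}.$$
By the strong law of large numbers, the running means of $\beta_k$ and $f_k$ converge to $2b$ and
$$\bar f=\mathbf E[\omega_1\mathbf 1\{\sigma_1=1\}]+b\,\mathbf E\omega_1 .$$

Put $c=\bar f/(1+2b)$ and $Y_k=X_k-ck$. Then
$$Y_{k+1}=(1-\beta_k/k)Y_k+f_k',\qquad f_k'=f_k-c(1+\beta_k),$$
and the running means of $f'_k$ tend to zero. In the solution for $Y_K$, the coefficient of $f_k'$ lies in $[0,1]$ and is nondecreasing in $k$. Summation by parts gives
$$|Y_K|\le|Y_1|+2\max_{k<K}|f_1'+\cdots+f'_k|=o(K).$$
Since $\pi_k\to0$, we obtain $Q_1/k\to c$.

For the information $\bar f=p+b$, and for the score $\bar f=\varphi(\theta')$. Their ratio is the limiting error. Finally, for $T_k\le t<T_{k+1}$ we have $d_1(t)\sim k^2/a$, so $(J_1)_{11}$ is eventually the smaller eigenvalue of $J_1$. This gives the limit of $\rho_1$. ∎

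## APPENDIX

This appendix proves Theorem 1. We first bound the score in a fixed direction, and then pass to all directions.

**Notation.** Within a slot we reveal the measurements one at a time, in node order. "At all times" includes these intermediate stages. The $k$th measurement of node $j$ has *index* $k$, information $H_{jk}$ and score increment $\xi_{jk}$. We omit these subscripts when possible. For a unit vector $u$, write
$$\eta=u^T\xi,\qquad h=u^THu\in[0,1],\qquad G=1+\|(H^\dagger)^{1/2}\xi\| .$$
Given the past, $\eta\sim N(0,h)$, and $(G-1)^2$ is chi-square with at most $m$ degrees of freedom. Also $|\eta|\le\sqrt h\,(G-1)$.

The letter $C$ denotes an almost surely finite random variable that may change from line to line. It never depends on $u$, $i$, $t$, or the parameters $D,\epsilon,\tau$ below.

**Bounds on the noise.** For each $j$, the series
$$\sum_k\frac{G_{jk}^4-\mathbf E[G_{jk}^4\mid\text{past}]}{k},\qquad\sum_k\frac{\xi_{jk}\xi_{jk}^T-H_{jk}}{k},$$
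over the measurements actually taken, are martingales bounded in $L^2$. Their partial sums are therefore almost surely bounded. It follows that, for all $K\ge1$, all $u$, and all intervals $\mathcal I$ of indices,
$$\sum_{k\le K}G_{jk}^4\le CK,\qquad\sum_{k>K}\frac{G_{jk}^4}{k^2}\le\frac CK,\qquad\sum_{k\in\mathcal I}\frac{\eta_{jk}^2}{k}\le\sum_{k\in\mathcal I}\frac1k+C. \tag{5}$$
The first bound follows by summation by parts, and the second from the first by dyadic grouping.

We also use Ville's inequality (see [2]): a nonnegative supermartingale started at one ever reaches $e^\tau$ with probability at most $e^{-\tau}$. Suppose each measurement has a coefficient $c\in[-1,1]$ that is known before its noise, and let $\epsilon>0$. Applying the inequality to $\exp\sum(\epsilon c\eta-\epsilon^2c^2h/2)$ shows that, outside an event of probability at most $e^{-\tau}$,
$$\sum c\eta\le\frac\epsilon2\sum c^2h+\frac\tau\epsilon\quad\text{at all times}. \tag{6}$$

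**LEMMA 6.** *Let $\psi$ be convex with $\psi(0)=0$, and let $Z$ be a flow with inputs $\zeta$. For each measurement, let $Z^-$ be the value at the measuring node just before it. Then, at all times,*
$$\sum_{j:\,d_j>0}d_j\,\psi(Z_j/d_j)\le\sum k\Big[\psi\Big(\frac{Z^-+\zeta}k\Big)-\psi\Big(\frac{Z^-}k\Big)\Big], \tag{7}$$
*where the right side is summed over the measurements taken so far.*

*Proof.* By (1) and Jensen's inequality, a spatial update does not increase the left side. For $k\ge2$, convexity and $\psi(0)=0$ give $k\psi(Z^-/k)\le(k-1)\psi(Z^-/(k-1))$. For $k=1$ we have $Z^-=0$. So each measurement increases the left side by at most its summand. ∎

**LEMMA 7.** *Fix a unit vector $u$, and numbers $D\ge1$, $0<\epsilon\le1/e$ and $\tau>0$. Put $\ell=\log(1/\epsilon)$ and $K=\sqrt D/\epsilon$. Outside an event of probability at most $5e^{-\tau}$, for all $i,t$ with $d_i(t)\le D$,*
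$$u^Ts_i-\epsilon\,u^TJ_iu\le\sqrt{(n-2)D\ell}+C\big(\sqrt D+\sqrt{K\ell}+\tau/\epsilon\big). \tag{8}$$

*Proof.* The left side is the flow with inputs $\eta-\epsilon h$. We divide the measurements into four classes:

- *small:* $k\le\sqrt D$;
- *early:* $\sqrt D<k\le K$, taken while at most one node has degree above $K$;
- *late:* $\sqrt D<k\le K$, taken when at least two nodes have degree above $K$;
- *large:* $k>K$.

The class of a measurement is known before its noise. For each class, form a flow that uses the realized graphs and has zero input outside the class. Within the class, its input is $\eta$ for the first three classes and $\eta-\epsilon h$ for the last. Flows are linear and monotone in their inputs, so the sum of these four flows bounds the left side of (8). We treat them in turn, calling each one $Z$.

*Small measurements.* By (5), $\|Z\|_1\le\sum_j\sum_{k\le\sqrt D}G_{jk}\le C\sqrt D$.

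*A bound for the two middle classes.* For $\lambda>0$, let $\psi(y)=y^2/(2\lambda)$ if $|y|\le\lambda$, and $\psi(y)=|y|-\lambda/2$ otherwise. Then $\psi\ge0$, $|y|\le\psi(y)+\lambda/2$, $|\psi'|\le1$, and $\psi'$ is $1/\lambda$-Lipschitz. Each summand of (7) in the class is therefore at most
$$c\eta+\frac{\eta^2}{2\lambda k},\qquad c=\psi'(Z^-/k).$$
The class contains at most $nK$ measurements. At each node their indices form an interval, over which $\sum1/k\le\ell+1$.

Suppose at most $n'$ nodes take measurements in the class. By (5)–(7), outside an event of probability $e^{-\tau}$, at all times and for every set $S$ of nodes,
$$\sum_{j\in S}|Z_j|\le\frac\lambda2\sum_{j\in S}d_j+\frac{n'\ell+C}{2\lambda}+\frac n2\sqrt D+\frac\tau\epsilon . \tag{9}$$

*Late measurements.* The first two nodes whose degrees exceed $K$ take no late measurements, so $n'=n-2$. Take $S=\{i\}$ and $\lambda=\sqrt{(n-2)\ell/D}$ in (9). This gives
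$$|Z_i|\le\sqrt{(n-2)D\ell}+C\sqrt D+\tau/\epsilon .$$

*Early measurements.* Consider a time at which at most one node has degree above $K$. Let $S$ contain all nodes except one of largest degree, so that $\sum_{j\in S}d_j\le nK$. Taking $n'=n$ and $\lambda=\sqrt{\ell/K}$ in (9) gives
$$\sum_{j\in S}|Z_j|\le C\big(\sqrt{K\ell}+\sqrt D\big)+\tau/\epsilon .$$
The total $\sum_jZ_j$ is the sum of the early inputs. Two applications of (6), with $c=\pm1$ on the class, bound its absolute value by $n\sqrt D/2+\tau/\epsilon$. Hence
$$\|Z\|_1\le2\sum_{j\in S}|Z_j|+\Big|\sum_jZ_j\Big|\le C\big(\sqrt{K\ell}+\sqrt D+\tau/\epsilon\big).$$
Once a second degree exceeds $K$, this flow receives no more inputs, so $\|Z\|_1$ cannot increase. The bound therefore holds at all times.

*Large measurements.* Let $\lambda=D^{-1/2}$ and $\chi(y)=\min\{\max\{y,0\},\lambda\}$. Define $\psi$ by $\psi(0)=0$ and $\psi'=\chi^2/\lambda^2$. Then $\psi$ is convex and nonnegative, $y\le\psi(y)+\lambda$, and $\psi''\le2\chi/\lambda^2$ almost everywhere.

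For a large measurement, put $w=\chi(Z^-/k)$ and $c=w^2/\lambda^2\in[0,1]$. Since $\chi$ is 1-Lipschitz, Taylor's formula bounds its summand in (7) by
$$c\zeta+\frac{w\zeta^2}{\lambda^2k}+\frac{|\zeta|^3}{\lambda^2k^2},\qquad\zeta=\eta-\epsilon h .$$
We have $|\zeta|\le\sqrt h\,G$, and so
$$\frac{w\zeta^2}{k}\le\frac{\epsilon hw^2}{2}+\frac{G^4}{2\epsilon k^2},\qquad|\zeta|^3\le \frac{G^4}{\epsilon} .$$
The summand is thus at most
$$c\eta-\frac\epsilon2ch+\frac{2DG^4}{\epsilon k^2}.$$
By (6) and $c^2\le c$, the first two terms sum to at most $\tau/\epsilon$, outside an event of probability $e^{-\tau}$. By (5), the last term sums to at most $CD/(\epsilon K)=C\sqrt D$. Therefore
$$Z_i\le\lambda d_i+d_i\psi(Z_i/d_i)\le C\sqrt D+\tau/\epsilon .$$

We have used (6) five times. Adding the four bounds gives (8). ∎

**Proof of Theorem 1.** Fix $\gamma\in(0,1/2)$. From now on $C$ may also depend on $\gamma$. For integers $a,b\ge0$, set
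$$D=(1+\gamma)^a,\qquad\kappa=2^b,\qquad r=\sqrt D/\kappa,$$
and keep only the pairs with $r\ge16$. Let $\mathcal U_b$ be a net of the unit sphere with mesh $\gamma/\sqrt{2\kappa}$ and at most $(3\sqrt{2\kappa}/\gamma)^m$ points. Apply Lemma 7 to each $u\in\mathcal U_b$, with
$$\epsilon=\frac{(\log r)^{1/4}}r,\qquad\tau=\log|\mathcal U_b|+2\log\big((a+1)(b+1)\big).$$
The failure probability for a pair is at most $5(a+1)^{-2}(b+1)^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many pairs fail.

Since $\log D=2\log r+2\log\kappa$, we have $\tau\le C(\log\kappa+\log\log r)\le C\kappa\log\log r$. Together with $r\le\sqrt D$, this gives
$$\tau/\epsilon\le C\sqrt D\log\log r,\qquad\ell\le\log r,\qquad K\ell\le D(\log r)^{3/4}.$$
So for every pair that does not fail, every $u\in\mathcal U_b$, and all $i,t$ with $d_i(t)\le D$,
$$u^Ts_i-\epsilon\,u^TJ_iu\le R:=\sqrt D\Big(\sqrt{(n-2)\log r}+C(\log r)^{3/8}\Big). \tag{10}$$

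Now fix $i,t$ with $\rho=\rho_i(t)$ large, and drop the subscript $i$. Choose $a$ and $b$ so that
$$d\le D<(1+\gamma)d,\qquad\kappa\le1/\lambda_{\min}(P)<2\kappa .$$
Then $\rho\le r\le3\rho$. Also $D\ge\rho^2$, so for sufficiently large $\rho$ this pair does not fail.

Suppose $\tilde\theta=\hat\theta-\theta\ne0$. Let $w=\tilde\theta/\|\tilde\theta\|$, let $u$ be a nearest point to $w$ in $\mathcal U_b$, and write $\|y\|_J^2=y^TJy$. Since $J\preceq dI$,
$$\|u-w\|_J^2\le\frac{\gamma^2d}{2\kappa}\le\gamma^2\lambda_{\min}(J)\le\gamma^2\|w\|_J^2 .$$
Using $s=J\tilde\theta$, we obtain
$$u^Ts\ge(1-\gamma)\|\tilde\theta\|\,\|w\|_J^2,\qquad u^TJu\le(1+\gamma)^2\|w\|_J^2 .$$
Substitute these into (10), and use $\|w\|_J^2\ge\lambda_{\min}(J)=\rho\sqrt d$. The result is
$$(1-\gamma)\|\tilde\theta\|\le(1+\gamma)^2\epsilon+\frac R{\rho\sqrt d}\le\Big(\sqrt{(1+\gamma)(n-2)}+o(1)\Big)\frac{\sqrt{\log\rho}}{\rho},$$
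where $o(1)\to0$ as $\rho\to\infty$, uniformly in $i$ and $t$. Letting $\gamma$ run through a sequence that tends to zero proves (3). ∎
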